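# Posterior Normality and Calibration for Sparse High–Dimensional Data without a Beta–min Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a proper prior for sparse Gaussian linear regression, with $p\ge n$ and known variance, whose entire posterior is close to a single normal distribution. No lower bound on the nonzero coefficients is assumed. The prior attaches heavy–tailed weights to slightly shifted submodels; it is drawn once and then held fixed. Take any design of rank $n$ with normalized columns, a sparsity bound $s$, and a tuning parameter $L\ge4$ with $Ls\log p$ at most a small multiple of $n$. The expected total variation error is then $O(1/L)$ and the squared prediction rate is $L^2s\log p/n$, uniformly over $s$–sparse vectors with $\|X\beta\|\le p$. For incoherent designs with $p$ much larger than $n$ and $s$ somewhat below $\sqrt n$, credible intervals for the selected coefficients also have asymptotically exact coverage conditional on selection. The squared $\ell_2$ rate in that case exceeds $s\log^2p/n$ by an arbitrarily slowly diverging factor, and every selection rule with the corresponding calibration property loses such a factor. In contrast, under an orthogonal design, exchangeable spike–and–slab priors with symmetric unimodal slabs can have uniformly normal sparse posteriors only at the squared rate $s^2/(n\log s)$ or worse.

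KEY WORDS: Bernstein–von Mises theorem; Beta–min condition; Post–selection inference; Sparse high–dimensional data; Stable weights.

## 1 Introduction

Consider the linear regression model

$$y=X\beta+\epsilon,\qquad \epsilon\sim \mathrm N(0,I_n),\tag{1}$$

where $X$ is a fixed $n\times p$ matrix whose columns satisfy $\|X_j\|=\sqrt n$. The true coefficient vector $\beta^*$ is assumed to lie in

$$\mathcal B_s=\{\beta:\ \|\beta\|_0\le s,\ \|X\beta\|\le p\},\qquad s\ge1.\tag{2}$$

Here $\|\cdot\|$ is the Euclidean norm and $\|\beta\|_0$ counts the nonzero entries. These entries may be arbitrarily small.

Goh and Dey proposed to analyze such data by replacing the posterior with a normal approximation and reading credible intervals from it. To support the proposal they considered two *Bayesian oracle properties*: posterior consistency, and posterior normality in total variation. Their normality statement rests on Ghosal (1997) and requires $p^4\log p=o(n)$. It therefore leaves open the case that motivates the method. When $p>n$, can a posterior contract at nearly the sparse rate, be approximately normal, and give valid intervals for the coefficients that it selects?

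The positive answers known to us assume a *beta–min condition*, under which every nonzero coefficient is large enough for the true support to be recovered. Castillo et al. (2015) approximated the posterior by a mixture of normal distributions and showed that the mixture collapses to one component under this condition. The normal limits of Song and Liang (2023) and Li and Lu (2026) also pass through support recovery. Martin and Ning (2020) and van der Pas et al. (2017) examined how coverage depends on signal size; the latter found that horseshoe intervals fail near the detection threshold. Without a beta–min condition, normality is known for coordinates that are chosen in advance and built into the prior (Yang, 2019; Castillo et al., 2024), and for distributions obtained by correcting the posterior afterwards (Chen et al., 2025).

We show that the condition can be removed. Our main result, Theorem 2, gives a fixed prior under which the joint posterior of all $p$ coefficients is close to one normal law, uniformly over $\mathcal B_s$. For $L$ large relative to $\log p$, its credible intervals for contrasts of bounded $\ell_1$ norm are valid conditionally on selection, in the sense of Lee et al. (2016), although no adjustment for selection is made. The posterior does not find the true model, which is impossible here. It settles on a single good model, and the choice is driven mostly by noise that is irrelevant to the coefficients being reported.

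The construction combines several known ideas. Stable weights keep their law under tilting (Kingman, 1975; Ruelle, 1987; Pitman and Yor, 1997), a fact also behind Gumbel–max sampling (Maddison et al., 2014). Tempered posteriors over models are well studied (Leung and Barron, 2006; Martin et al., 2017), and our Lemma 3 is a bound of that type. Randomizing a selection rule is a known route to post–selection inference (Tian and Taylor, 2018; Zrnic and Jordan, 2023). The new steps are to make Bayes' rule itself carry out the randomization (Lemmas 1 and 2), and to remove the external randomness by using the residual noise (Lemma 4). The second step is in the spirit of Newman (1991).

Section 2 defines the prior and Section 3 gives its basic properties. Section 4 contains the oracle properties and Section 5 two lower bounds. Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Prior Elicitation with Stable Weights

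A *model* is a set $S\subseteq\{1,\dots,p\}$, possibly empty, whose columns are linearly independent. Let $P_S$ be the orthogonal projection onto their span, and let $P_S^\perp=I_n-P_S$. Fix tuning parameters

$$4\le L\le p,\qquad 0\le\sigma^2\le L/4,$$

and put $g=p^3$ and $\vartheta=g/(1+g)$. Whenever $\sigma>0$ we assume that $X$ has rank $n$.

A *mark* is a pair $\omega=(S,v)$ consisting of a model and a vector $v\in\mathbb R^n$ with $P_Sv=0$. It indexes the normal law $\Pi_\omega$ of $\beta=b+w$, where

$$b_S\sim \mathrm N\big(0,\,g(X_S^{\mathrm T}X_S)^{-1}\big),\qquad b_{S^c}=0,\qquad w=X^{\mathrm T}(XX^{\mathrm T})^{-1}v,$$

with $w=0$ if $v=0$. Thus $\Pi_\omega$ is a $g$–prior on the model $S$, shifted by a fixed vector with $Xw=v$. Define a finite measure on marks by

$$\nu(S,dv)=p^{-2|S|}\,\mathrm N(0,\sigma^2P_S^\perp)(dv).\tag{3}$$

Let $G=\{(\Gamma_i,\omega_i)\}$ be a Poisson process with intensity $d\gamma\otimes\nu$, $\gamma>0$, drawn independently of the data. The *stable–weight prior* is

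$$\Pi\ \propto\ \sum_i \Gamma_i^{-L}\,(1+g)^{|S_i|/2}\,e^{\|v_i\|^2/2}\;\Pi_{\omega_i}.\tag{4}$$

We stress that $G$ is not a hyperparameter to be integrated out. Once drawn, it specifies an ordinary prior, to which Bayes' rule is applied.

When $\sigma=0$, (4) is a model selection prior. The weight of $S$ is $p^{-2L|S|}(1+g)^{|S|/2}$ times an independent positive stable variable of index $1/L$. Taking $\sigma>0$ moves each component by a small amount. This is what will allow one realization of $G$ to serve for all $\beta^*$.

The posterior is a mixture of the normal laws $\Pi_{\omega_i}(\cdot\mid y)$, under which $w$ is unchanged and

$$b_S\sim\mathrm N\big(\vartheta(X_S^{\mathrm T}X_S)^{-1}X_S^{\mathrm T}y,\ \vartheta(X_S^{\mathrm T}X_S)^{-1}\big).\tag{5}$$

Let $\pi_1$ be the largest posterior weight, $N_y$ the component that carries it, and $\hat S$ the model of that component. We call $N_y$ the *normal approximation* and $\hat S$ the *selected model*.

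We write $\Pr$ and $E$ for probability and expectation under $\beta^*$ with $G$ fixed. We write $\overline{\Pr}$ and $\bar E$ when $G$ is random as well, and $E_G$ for expectation over $G$ alone. Throughout, $\mu^*=X\beta^*$ and $\|P-Q\|_{\mathrm{TV}}=\sup_B|P(B)-Q(B)|$.

## 3 Properties of the Stable–Weight Prior

Put $\tau=\vartheta/L-\sigma^2/L^2$, so that $1/(2L)\le\tau\le1/L$. Define a probability measure $q_y$ on marks by

$$q_y(S)\propto p^{-2|S|}\exp\{-\tau\|y-P_Sy\|^2/2\},\qquad v\mid S\sim\mathrm N\big(\sigma^2P_S^\perp y/L,\ \sigma^2P_S^\perp\big).\tag{6}$$

The first formula is a divergence–based weight in which the squared error divergence has been scaled down by a factor of order $L$.

**Lemma 1.** *The prior (4) is almost surely proper. For every fixed $y$, the ranked posterior weights are proportional to $(\Gamma_i')^{-L}$, where $\Gamma_1'<\Gamma_2'<\cdots$ is a unit–rate Poisson process. The corresponding marks are independent draws from $q_y$, independent of $(\Gamma'_i)$. In particular, $E_G(1-\pi_1)\le1/(L-1)$.*

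The posterior thus puts almost all of its mass on one component, and that component is distributed as in (6). The next lemma shows that the probability of selecting a model changes slowly with the data inside that model.

**Lemma 2.** *For every $y$, every model $S$ and every $u=X_Sc/\sqrt n$,*

$$|u^{\mathrm T}\nabla_y\log q_y(S)|\le\|c\|_1\sqrt{5\log p/L}.\tag{7}$$

The selected component is also accurate.

**Lemma 3.** *Let $\beta^*\in\mathcal B_s$. Given $y$, draw $\omega=(S,v)$ from $q_y$ and then $\beta=b+w$ from $\Pi_\omega(\cdot\mid y)$. For each $k\ge1$ there is a constant $C=C_k$, depending only on $k$, such that with probability at least $1-p^{-ks}$,*

$$|S|\le Cs,\qquad \|X(b-\beta^*)\|^2\le CLs\log p,\qquad \|Xw\|^2\le C(Ls\log p+n\sigma^2).\tag{8}$$

Finally, the shifts make the behavior of the posterior almost independent of $G$. For fixed $G$, let $Q_G^0$ be the law of $(\hat S,P_{\hat S}y)$ and let $Q^1_G(B)=E[(1-\pi_1)\mathbf 1\{(\hat S,P_{\hat S}y)\in B\}]$. With $\|\cdot\|_1$ the total mass norm of a signed measure, put

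$$\Delta_G(\beta^*)=\sum_{i=0,1}\|Q_G^i-E_GQ_G^i\|_1 .$$

**Lemma 4.** *For each $k\ge1$ there is a constant $A_k\ge1$ with the following property. If $A\ge A_k$ and $\sigma^2=AL^2s\log p/n\le L/4$, then $E_G\Delta_G(\beta^*)\le p^{-ks}$ for every $\beta^*\in\mathcal B_s$.*

## 4 Bayesian Oracle Properties

We first define calibration. A *family of contrasts* is a collection $\mathcal A$ of models, together with a unit vector $u_S=X_Sc_S/\sqrt n$ for each $S\in\mathcal A$. Put

$$\eta=\sqrt{5\log p/L}\ \max_{S\in\mathcal A}\|c_S\|_1 .$$

Every coefficient of the projection of $X\beta$ onto the span of $X_S$ is a multiple of some $u_S^{\mathrm T}X\beta$. These coefficients are the usual targets of post–selection inference (Berk et al., 2013). On the event $\hat S\in\mathcal A$, define

$$U=\Pi\big(u_{\hat S}^{\mathrm T}X\beta\le u_{\hat S}^{\mathrm T}X\beta^*\mid y\big),\qquad U^0=\Phi(-u_{\hat S}^{\mathrm T}\epsilon).$$

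Credible bounds have their nominal coverage when $U$ is uniform. The variable $U^0$ plays the same role for least squares bounds that ignore selection.

Our first theorem averages over the draw of the prior. With $\sigma=0$ it applies to every design and requires no knowledge of $s$.

**Theorem 1** (Random weights). *Let $L$ and $\sigma$ be as in Section 2. There is an absolute constant $C$ such that the following hold for all $s\ge1$ and $\beta^*\in\mathcal B_s$.*

*(i) (Normality) $\bar E\,\|\Pi(\cdot\mid y)-N_y\|_{\mathrm{TV}}\le1/(L-1)$.*

*(ii) (Contraction) A draw from $\Pi(\cdot\mid y)$, and likewise a draw from $N_y$, satisfies (8) with $\overline{\Pr}$–probability at least $1-p^{-4}$.*

*(iii) (Calibration) For every family of contrasts, and for both $T=U$ and $T=U^0$,*

$$\sup_{0\le x\le1}\big|\overline{\Pr}(T\le x,\ \hat S\in\mathcal A)-x\,\overline{\Pr}(\hat S\in\mathcal A)\big|\le3\eta\,\overline{\Pr}(\hat S\in\mathcal A).$$

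Theorem 1 does not yet give a prior that works for all $\beta^*$. For a given realization, some $\beta^*$ may sit where two heavily weighted models are tied. The main theorem rules this out.

**Theorem 2** (A fixed prior). *There are absolute constants $A$ and $C$ with the following property. Suppose that $X$ has rank $n$, that $L\ge4$ and $4ALs\log p\le n$, and take $\sigma^2=AL^2s\log p/n$. With probability at least $1-1/p$, the realized prior (4) satisfies the following for all $\beta^*\in\mathcal B_s$ simultaneously.*

*(i) (Normality) $E\,\|\Pi(\cdot\mid y)-N_y\|_{\mathrm{TV}}\le1/(L-1)+p^{-4}$.*

*(ii) (Contraction) A draw from $\Pi(\cdot\mid y)$, and likewise a draw from $N_y$, satisfies (8) with $\Pr$–probability at least $1-p^{-4}$. In particular,*

$$E\,\Pi\big(\|X(\beta-\beta^*)\|^2>CL^2s\log p\mid y\big)\le p^{-4}.$$

*(iii) (Calibration) For every family of contrasts, and for both $T=U$ and $T=U^0$,*

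$$\sup_{0\le x\le1}\big|\Pr(T\le x,\ \hat S\in\mathcal A)-x\Pr(\hat S\in\mathcal A)\big|\le3\eta\Pr(\hat S\in\mathcal A)+p^{-4}.$$

Letting $L\to\infty$ arbitrarily slowly gives uniform posterior normality at an arbitrarily small diverging multiple of the rate $s\log p/n$. This needs no incoherence or eigenvalue condition, and it allows $s$ to be nearly of order $n/\log p$.

To pass from projections to the true coefficients, we use the following assumptions as $n\to\infty$, with $K$ fixed.

A1. $|X_j^{\mathrm T}X_k|\le K\sqrt{n\log p}$ for $j\ne k$, and the smallest eigenvalue of $XX^{\mathrm T}$ is at least $p/K$.

A2. $L/\log p\to\infty$, $\ s\sqrt L\log p=o(\sqrt n)$, and $L\sqrt{s\log p}=o(p/n)$.

Assumption A1 holds with probability tending to one for a standard Gaussian design with rescaled columns, provided that $p/n\to\infty$ and $\log p=o(n)$.

**Corollary 1.** *Assume A1 and A2, and take any realization of the prior for which the conclusions of Theorem 2 hold, along with the bound (15) from its proof; these have probability at least $1-1/p$. Let $I_j$ be the equal–tailed $1-\alpha$ credible interval for $\beta_j$, where $0<\alpha<1$. Then, uniformly over $\beta^*\in\mathcal B_s$ and for a suitable constant $C$,*

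$$E\,\|\Pi(\cdot\mid y)-N_y\|_{\mathrm{TV}}\to0,\qquad E\,\Pi\big(\|\beta-\beta^*\|^2>CLs\log p/n\mid y\big)\to0,$$

$$\max_{1\le j\le p}\big|\Pr(\beta_j^*\in I_j\mid j\in\hat S)-(1-\alpha)\big|\to0 .$$

The last statement includes coefficients at the detection threshold, and null coefficients that are selected by mistake.

## 5 The Price of Calibration and of Exchangeability

The squared rate in Corollary 1 exceeds $s\log^2p/n$ by the factor $L/\log p$, which may diverge as slowly as we like. We now show that such a loss is unavoidable, for Bayesian and non–Bayesian rules alike. For a selection rule $\hat S$, put

$$R(\hat S)=\sup_{\beta^*\in\mathcal B_s}E\big\{\|\beta^*_{\hat S^c}\|^2+|\hat S|/n\big\}.$$

This is a lower bound for the maximal mean squared distance from $\beta^*$ of any law supported on $\hat S$ with covariance $(X_{\hat S}^{\mathrm T}X_{\hat S})^{-1}$.

**Theorem 3.** *Let $1\le s\le p/2$ and $0<\delta\le1/10$. Let $\hat S$ be any selection rule, possibly randomized, such that*

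$$\sup_x\big|\Pr(X_j^{\mathrm T}\epsilon/\sqrt n\le x\mid j\in\hat S)-\Phi(x)\big|\le\delta\tag{9}$$

*for all $j$ and all $\beta^*\in\mathcal B_s$ with $\Pr(j\in\hat S)>0$. Then, for an absolute constant $c>0$,*

$$R(\hat S)\ge\frac cn\min\left\{\frac{s\log^2(p/s)}{\delta^2\log(1/\delta)},\ \sqrt{ps}\right\}.$$

Condition (9) is calibration for the contrast $u_S=X_j/\sqrt n$. The prior of Corollary 1 satisfies it with $\delta=O(\sqrt{\log p/L})$ and has $R(\hat S)=O(Ls\log p/n)$; this is checked in the proof of the corollary. Conversely, for $s\le\sqrt p$ and $p\to\infty$, Theorem 3 shows that $\delta\to0$ forces $nR(\hat S)/(s\log^2p)\to\infty$.

The prior (4) treats models of the same size very unequally. The last theorem shows that the usual symmetric priors cannot replace it, even if only normality is wanted.

**Theorem 4.** *Let $p=n$, $X=\sqrt n\,I_n$ and $s_0\le s\le p$, where $s_0$ is an absolute constant. Let the prior draw $|S|$ from any distribution, then $S$ uniformly given its size, and then the coefficients in $S$ independently from a symmetric unimodal density. Suppose that for every $\beta^*\in\mathcal B_s$, with probability at least $3/4$, the posterior is at total variation distance less than $1/4$ from some singular normal law. Then, for an absolute constant $c>0$ and some $\beta^*\in\mathcal B_s$,*

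$$\Pr\Big\{\Pi\Big(\|\beta-\beta^*\|^2\ge\frac{c\,s^2}{n\log s}\ \Big|\ y\Big)>\frac34\Big\}\ge\frac12 .$$

This class contains the priors of Castillo et al. (2015). For the same design, Theorem 2 gives a singular normal approximation at the squared rate $L^2s\log p/n$.

## 6 Concluding Remarks

Posterior normality in sparse regression does not require recovery of the true support, and neither does valid Bayesian inference on selected coefficients. Both can be obtained from a fixed proper prior. One consequence is cautionary: a posterior that concentrates on one model is not, by that fact, evidence that the model is correct.

The results have several limitations. The noise is Gaussian with known variance, and the fixed prior depends on the bound $s$. We give no efficient algorithm for its posterior. We make no coverage claim for coefficients outside $\hat S$; short honest intervals for those are incompatible with sparse estimation (Pötscher, 2009). We do not know whether the factor $L^2$ in the prediction rate of Theorem 2 can be reduced to the factor $L$ that Theorem 1 gives with $\sigma=0$.

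The argument for Lemma 1 works for general likelihoods, but Lemmas 2–4 use the Gaussian structure. Their extension to other Bregman divergences remains open.

## APPENDIX: PROOFS

Throughout, $d_S=P_S^\perp\mu^*$. We use twice that there are at most $2p^m$ models of size at most $m$.

### Proof of lemma 1

Let $f>0$ be a function of the mark with $Z_f=\int f^{1/L}d\nu<\infty$. By the mapping theorem for Poisson processes, the points $(Z_f\Gamma_if(\omega_i)^{-1/L},\omega_i)$ form a Poisson process with intensity $d\gamma\otimes f^{1/L}\nu/Z_f$. Hence the ranked values of $\Gamma_i^{-L}f(\omega_i)$ are $Z_f^L(\Gamma_i')^{-L}$, with $(\Gamma_i')$ a unit–rate process. Their marks are independent draws from $f^{1/L}\nu/Z_f$, independent of $(\Gamma_i')$. The sum of these values is almost surely finite because $L>1$.

Take first $f=(1+g)^{|S|/2}e^{\|v\|^2/2}$. Then $Z_f<\infty$ because $\sigma^2<L$, so the prior is proper.

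Under $\Pi_\omega$ the marginal law of $y$ is $\mathrm N(v,I_n+gP_S)$. Up to a factor that does not depend on $\omega$, its density is

$$(1+g)^{-|S|/2}e^{-\|v\|^2/2}e^{H_\omega(y)},\qquad H_\omega(y)=\vartheta\|P_Sy\|^2/2+v^{\mathrm T}y .$$

The posterior weights are therefore proportional to $\Gamma_i^{-L}e^{H_{\omega_i}(y)}$, and we take $f=e^{H_\omega(y)}$. Completing the square in $v$ gives the conditional law in (6), together with a factor $\exp\{\sigma^2\|P_S^\perp y\|^2/(2L^2)\}$. Since $\|P_Sy\|^2=\|y\|^2-\|P_S^\perp y\|^2$, the marginal law of $S$ is as in (6).

Finally, $1-\pi_1\le\sum_{i\ge2}(\Gamma_1'/\Gamma_i')^L$. Given $\Gamma_1'$, this sum has mean

$$\int_{\Gamma_1'}^\infty(\Gamma_1'/x)^Ldx=\Gamma_1'/(L-1),$$

and $\Gamma_1'$ has mean one. ∎

### Proof of lemma 2

Fix $j$ and put $r_{S'}=X_j^{\mathrm T}P_{S'}^\perp y/\sqrt n$ for each model $S'$. If $X_j$ lies in the span of $X_{S'}$, then $r_{S'}=0$. Otherwise $S'\cup\{j\}$ is a model, and

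$$\|P_{S'\cup\{j\}}y\|^2-\|P_{S'}y\|^2=\frac{(X_j^{\mathrm T}P^\perp_{S'}y)^2}{\|P_{S'}^\perp X_j\|^2}\ge r_{S'}^2 .$$

In that case

$$q_y(S')\,e^{\tau r_{S'}^2/2}\le p^2\,q_y(S'\cup\{j\}).\tag{10}$$

The map $S'\mapsto S'\cup\{j\}$ is injective on sets that do not contain $j$, so $\sum_{S'}q_y(S')e^{\tau r_{S'}^2/2}\le1+p^2$. Jensen's inequality gives

$$\tau\sum_{S'}q_y(S')|r_{S'}|\le\sqrt{2\tau\log(1+p^2)}\le\sqrt{5\log p/L}.$$

Since $P_Su=u$, differentiating (6) gives

$$u^{\mathrm T}\nabla_y\log q_y(S)=\tau\sum_{S'}q_y(S')\,u^{\mathrm T}P_{S'}^\perp y .$$

Expanding $u=\sum_jc_jX_j/\sqrt n$ and applying the previous bound to each $j$ proves (7). ∎

### Proof of lemma 3

Choose a model $S^*$ with $|S^*|\le s$ whose span contains $\mu^*$. For any model $S$,

$$\|P_{S^*}^\perp y\|^2-\|P_S^\perp y\|^2\le\|P_S\epsilon\|^2-2d_S^{\mathrm T}\epsilon-\|d_S\|^2 .$$

Since $q_y(S)\le q_y(S)/q_y(S^*)$, it follows that

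$$q_y(S)\le p^{2s-2|S|}\exp\big\{\tau(\|P_S\epsilon\|^2-2d_S^{\mathrm T}\epsilon-\|d_S\|^2)/2\big\}.$$

By (5) and (6) we may write

$$Xb=\vartheta P_Sy+\sqrt\vartheta P_S\epsilon',\qquad v=\sigma^2P_S^\perp y/L+\sigma P_S^\perp\epsilon'',$$

where $\epsilon'$ and $\epsilon''$ are standard normal vectors independent of $(y,S)$. Put

$$W=\tau\|d_S\|^2/4+(\|P_S\epsilon\|^2+\|P_S\epsilon'\|^2)/8+(|S|/2)\log p .$$

For a fixed model, $P_S\epsilon$, $d_S^{\mathrm T}\epsilon$ and $\epsilon'$ are independent. Using $\tau\le1/4$, the expectation of $e^W$ is at most

$$p^{2s}\sum_Sp^{-3|S|/2}\,2^{|S|/2}(4/3)^{|S|/2}\,e^{(\tau^2/2-\tau/4)\|d_S\|^2}\le p^{2s}(1+2p^{-3/2})^p\le3p^{2s}.$$

Put $t=(k+4)s\log p$. By Markov's inequality, $W\le t$ except with probability $3p^{-(k+2)s}$. Since $Ee^{\|\epsilon\|^2/4}=2^{n/2}$, each of $\|\epsilon\|^2$ and $\|\epsilon''\|^2$ is at most $2n+4t$ except with probability $e^{-t}$. These exceptional probabilities add up to less than $p^{-ks}$.

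On the remaining event we combine $\tau\ge1/(2L)$ and $\sigma^2\le L/4$ with

$$\|Xb-\mu^*\|\le\|d_S\|+(1-\vartheta)p+\|P_S\epsilon\|+\|P_S\epsilon'\|,\qquad \|v\|\le\|d_S\|/4+\sigma(\|\epsilon\|+\|\epsilon''\|).$$

This gives (8). ∎

### Proof of lemma 4

We use the Poincaré inequality for a Poisson process $G$ with intensity $\lambda$ (Last and Penrose, 2018, Theorem 18.7). For a square integrable functional $h$,

$$\mathrm{Var}\,h(G)\le\int E_G(D_xh)^2\,\lambda(dx),\qquad D_xh=h(G\cup\{x\})-h(G).$$

*Step 1: the effect of one extra point.* Fix a model $S$. Let $F(G,y)$ be either $\mathbf 1\{\hat S=S\}$ or $(1-\pi_1)\mathbf 1\{\hat S=S\}$. Write $\dot q_y=dq_y/d\nu$. In the proof of Lemma 1, an extra point $(\gamma,\omega)$ is mapped to $\gamma'=\gamma/\dot q_y(\omega)$.

If $\gamma'<\Gamma_1'$, we use $|D_{(\gamma,\omega)}F|\le1$. If $\gamma'>\Gamma_1'$, then $\hat S$ is unchanged and $\pi_1$ changes by at most $(\Gamma_1'/\gamma')^L$. Therefore

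$$\int_0^\infty E_G\big(D_{(\gamma,\omega)}F(G,y)\big)^2d\gamma\le\dot q_y(\omega)\Big(1+\frac1{2L-1}\Big)\le2\dot q_y(\omega).\tag{11}$$

*Step 2: a variance bound.* Let $h_G(z)=E\{F(G,y)\mid P_Sy=z\}$. On the set $\{\hat S=S\}$, this is the density of the corresponding measure $Q_G^i$ with respect to the law of $P_Sy$.

Let $y$ and $y'$ be conditionally independent copies of the data given $P_Sy=P_Sy'=z$. Then

$$(D_xh_G(z))^2=E\{D_xF(G,y)\,D_xF(G,y')\mid z\}.$$

Apply the Poincaré inequality, then the Cauchy–Schwarz inequality in $(G,\gamma)$, and then (11). Averaging over $z$ gives

$$E\,\mathrm{Var}_G\,h_G(z)\le2E\rho,\qquad \rho=\int\sqrt{\dot q_y\dot q_{y'}}\,d\nu .\tag{12}$$

*Step 3: the affinity is small.* By (6),

$$\rho=\sum_{S'}\sqrt{q_y(S')q_{y'}(S')}\ \exp\Big\{-\frac{\sigma^2}{8L^2}\|P_{S'}^\perp(y-y')\|^2\Big\}.$$

Let $|S|\le m_1$, and let $m_2$ satisfy $m_1+m_2\le n/2$. Both $y$ and $y'$ have the law of the data. Hence the terms with $|S'|>m_2$ have total expectation at most $\overline{\Pr}(|\hat S|>m_2)$.

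For $|S'|\le m_2$, the orthogonal complement of the span of $X_S$ and $X_{S'}$ has dimension at least $n/2$. The projection of $y-y'$ on it is centered normal with covariance twice the identity. The corresponding term thus has expectation at most

$$\{1+\sigma^2/(2L^2)\}^{-n/4}\le p^{-As/16},$$

where we used $1+x\ge e^{x/2}$ for $0\le x\le1$. Consequently

$$E\rho\le\bar\rho:=\overline{\Pr}(|\hat S|>m_2)+2p^{m_2-As/16}.$$

*Step 4: choice of constants.* Sum the square roots of (12) over $|S|\le m_1$ and over the two choices of $F$. Bound the contribution of larger models by their total mass. This gives

$$E_G\Delta_G(\beta^*)\le4p^{m_1}\sqrt{2\bar\rho}+4\,\overline{\Pr}(|\hat S|>m_1).$$

By Lemmas 1 and 3, $\overline{\Pr}(|\hat S|>C_{k'}s)\le p^{-k's}$ for every $k'$, with $C_{k'}$ independent of $A$. Choose $m_1/s$, then $m_2/s$, and then $A_k$ as sufficiently large integers depending only on $k$. The right side is then at most $p^{-ks}$. The requirement $m_1+m_2\le n/2$ holds for large $A_k$, because $n\ge4ALs\log p$. ∎

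### Proof of theorem 1

Part (i) follows from $\|\Pi(\cdot\mid y)-N_y\|_{\mathrm{TV}}\le1-\pi_1$ and Lemma 1.

By Lemma 1, under $\overline{\Pr}$ a posterior draw and a draw from $N_y$ both have the law considered in Lemma 3. This gives (ii).

For (iii) we may assume $\eta\le1$. Fix $S\in\mathcal A$ and let $Z=u_S^{\mathrm T}\epsilon$. Condition on $\hat S=S$ and on the part of $\epsilon$ orthogonal to $u_S$. The density of $Z$ is then proportional to $e^{-z^2/2}h(z)$, where $|(\log h)'|\le\eta$ by Lemma 2. Its ratio to the $\mathrm N(\eta,1)$ density is nonincreasing, and its ratio to the $\mathrm N(-\eta,1)$ density is nondecreasing. Hence its distribution function lies between $\Phi(x-\eta)$ and $\Phi(x+\eta)$. By Lemma 1, $\pi_1$ is independent of $(y,\hat S)$ under $\overline{\Pr}$.

Write $\mathcal A$ also for the event $\hat S\in\mathcal A$. We have shown that the following hold with $P=\overline{\Pr}$ and $D=0$:

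$$\sup_{0\le x\le 1}|P(U^0\le x,\mathcal A)-xP(\mathcal A)|\le0.4\eta P(\mathcal A)+3D,\qquad \int_{\mathcal A}(1-\pi_1)\,dP\le\frac{P(\mathcal A)}{L-1}+2D.\tag{13}$$

It remains to pass from $U^0$ to $U$, which we do for any $P$ and $D$ satisfying (13). By (5), with $u=u_{\hat S}$,

$$N_y(u^{\mathrm T}X\beta\le u^{\mathrm T}\mu^*)=\Phi\big(-\sqrt\vartheta\,u^{\mathrm T}\epsilon+(1-\vartheta)u^{\mathrm T}\mu^*/\sqrt\vartheta\big).$$

Since $1-\vartheta\le p^{-3}$ and $\|\mu^*\|\le p$, this is within $p^{-2}$ of $U^0$. Thus $|U-U^0|\le1-\pi_1+p^{-2}$. Applying Markov's inequality to $1-\pi_1$ at the level $L^{-1/2}$ gives

$$\sup_{0\le x\le 1}|P(U\le x,\mathcal A)-xP(\mathcal A)|\le\big(0.4\eta+\tfrac73L^{-1/2}+p^{-2}\big)P(\mathcal A)+(3+2\sqrt L)D.\tag{14}$$

Because $\|c_S\|_1\ge\|u_S\|=1$, we have $\eta\ge2L^{-1/2}$. Also $p^{-2}\le L^{-1/2}$. The bracket in (14) is therefore at most $3\eta$. ∎

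### Proof of theorem 2

Take $A=A_{19}$ from Lemma 4. The hypotheses imply $L\le p$, $\sigma^2\le L/4$ and $p\ge n\ge8$.

For each support of size at most $s$, cover the ball of radius $p$ in its span by at most $(3p^7)^s$ of its points, at resolution $p^{-6}$. Together these points form a net of $X\mathcal B_s$ of cardinality at most $p^{11s}$.

At each net point, consider $\Delta_G$ plus the two $\Pr$–probabilities that (8) fails with $C=C_{19}$, one for a posterior draw and one for a draw from $N_y$. These quantities depend on $\beta^*$ only through $\mu^*$. By Lemmas 1, 3 and 4, their sum over the net has $E_G$–expectation at most $3p^{-8s}\le p^{-7}$. Hence, with probability at least $1-1/p$, the sum is at most $p^{-6}$. Fix such a $G$.

Let $\beta^*\in\mathcal B_s$ be arbitrary. The law of $y$ is within $p^{-6}$, in $\|\cdot\|_1$, of its law at a nearest net point. The same is therefore true of each of the four measures in the definition of $\Delta_G$. So

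$$\sup_{\beta^*\in\mathcal B_s}\Delta_G(\beta^*)\le D:=5p^{-6}.\tag{15}$$

In the same way, after enlarging $C$, each failure probability for (8) is at most $2p^{-6}$. This proves (ii), since $\beta=b+w$ and $n\sigma^2=AL^2s\log p$.

The total mass of $Q_G^1$ is $E(1-\pi_1)$. Thus (15) and Lemma 1 give (i).

For (iii), again assume $\eta\le1$. The events $\mathcal A$ and $\{U^0\le x\}\cap\mathcal A$ are determined by $(\hat S,P_{\hat S}y)$. By (15), the inequalities (13) for $\overline{\Pr}$ transfer to $P=\Pr$ with $D=5p^{-6}$. Now (14) applies, and $(3+2\sqrt L)D\le p^{-4}$. ∎

### Proof of corollary 1

Assumptions A1 and A2 imply the hypotheses of Theorem 2 for large $n$. The first claim is then part (i).

Put $\kappa=K\sqrt{\log p/n}$, so that $s\kappa\to0$. For every set $S$ of size $O(s)$, the matrix $\Sigma_S=X_S^{\mathrm T}X_S/n$ is diagonally dominant for large $n$. Its eigenvalues are at least $1/2$, the rows of $\Sigma_S^{-1}$ have $\ell_1$ norm at most $2$, and $(\Sigma_S^{-1})_{jj}\ge1$. On the event (8), therefore,

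$$\|b-\beta^*\|^2=O(Ls\log p/n),\qquad \|w\|^2\le K\|v\|^2/p=o(Ls\log p/n).\tag{16}$$

This proves the second claim.

Next, (10) applies to every model of size at most $Cs$ that does not contain $j$. With Theorem 1(ii), it gives $(1+p^2)\,\overline{\Pr}(j\in\hat S)\ge1-p^{-4}$. By (15), for large $n$,

$$\Pr(j\in\hat S)\ge1/(2p^2).\tag{17}$$

Events of probability $O(p^{-4})$ thus remain negligible conditionally on $j\in\hat S$.

Let $\mathcal A=\{S\ni j:|S|\le Cs\}$ and $c_S=\Sigma_S^{-1}e_j/\{(\Sigma_S^{-1})_{jj}\}^{1/2}$. Then $u_S$ is a unit vector, $\|c_S\|_1\le2$, and $\eta\to0$. By (13) and (17), conditionally on $j\in\hat S$, the variable $U^0$ is asymptotically uniform and $1-\pi_1\to0$ in probability.

Let $\theta=(X_{\hat S}^{\mathrm T}X_{\hat S})^{-1}X_{\hat S}^{\mathrm T}\mu^*$, and let $w$ be the shift of the leading component. By (5), $N_y(\beta_j\le\beta_j^*)$ differs from $U^0$ by at most

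$$p^{-2}+\sqrt n\,(|\theta_j-\beta_j^*|+|w_j|).$$

Apply (8) and (16) to a draw from $N_y$, and note that $\|\beta^*_{\hat S^c}\|\le\|b-\beta^*\|$. Except with probability $p^{-4}$,

$$\sqrt n\,|\theta_j-\beta_j^*|\le2\kappa\sqrt{ns}\,\|\beta^*_{\hat S^c}\|=O\big(s\sqrt L\log p/\sqrt n\big),$$

$$\sqrt n\,|w_j|=\sqrt n\,|X_j^{\mathrm T}(XX^{\mathrm T})^{-1}v|\le Kn\|v\|/p=O\big(nL\sqrt{s\log p}/p\big).$$

Both bounds tend to zero by A2. Conditionally on $j\in\hat S$, the posterior distribution function of $\beta_j$ at $\beta_j^*$ and its left limit are therefore both $U^0+o_P(1)$. All the bounds are uniform in $j$ and $\beta^*$, which proves the coverage claim.

Finally, we check the statements made after Theorem 3. Theorem 2(iii) with $u_S=X_j/\sqrt n$, together with (17), gives (9) with $\delta=O(\sqrt{\log p/L})$. The bound $R(\hat S)=O(Ls\log p/n)$ follows from (8) and (16), because on the exceptional event the loss is at most $2p^2/n+1$. ∎

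### Proof of theorem 3

Put $r=\log(1/\delta)$ and $h_j(\beta)=\Pr_\beta(j\in\hat S)$. Let $0<t\le r^{-1/2}$ and $f(z)=e^{-tz-t^2/2}$. For $\beta\in\mathcal B_s$ with $h_j(\beta)>0$, a change of measure gives

$$h_j(\beta-te_j/\sqrt n)\ge h_j(\beta)\,E_\beta\{f(X_j^{\mathrm T}\epsilon/\sqrt n)\mid j\in\hat S\}.$$

The function $f$ is positive and decreasing, and the conditional distribution function in (9) is at least $\Phi-\delta$. So, with $Z$ standard normal, the conditional expectation is at least $1-E[f(Z)\mathbf 1\{\Phi(Z)<\delta\}]$. By Hölder's inequality, the subtracted term is at most

$$\delta^{1-1/r}e^{(r-1)t^2/2}\le5\delta .$$

Hence $h_j(\beta-te_j/\sqrt n)\ge e^{-10\delta}h_j(\beta)$, and this is trivially true when $h_j(\beta)=0$.

Let

$$\theta=\min\Big\{\frac{\log(p/s)}{20\delta\sqrt r},\ (p/s)^{1/4}\Big\},\qquad \beta^T=\theta\mathbf 1_T/\sqrt n\quad(|T|\le s).$$

Since $s\theta\le p$, these vectors belong to $\mathcal B_s$, and so do the vectors obtained by shrinking a coordinate. Lowering coordinate $j\in T$ to zero in $\lceil\theta\sqrt r\rceil$ equal steps gives

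$$h_j(\beta^{T\setminus\{j\}})\ge e^{-1}\sqrt{s/p}\ h_j(\beta^T).$$

Take $T$ uniform among sets of size $s$, and $j$ uniform in $T$. If $R(\hat S)\le s\theta^2/(2n)$, the average of $h_j(\beta^T)$ is at least $1/2$. Given $T'=T\setminus\{j\}$, the index $j$ is uniform outside $T'$. So for some $T'$,

$$E_{\beta^{T'}}|\hat S|\ge(p-s)\sqrt{s/p}\,/(2e)\ge\sqrt{ps}/(4e)\ge s\theta^2/(4e).$$

In either case $R(\hat S)\ge s\theta^2/(4en)$. ∎

### Proof of theorem 4

Write $\theta=\sqrt n\beta$, and let $f$ be the slab density of $\theta_j$. The posterior probability of a model $S$ is a function of $|S|$ times $\prod_{j\in S}B(y_j)$, where

$$B(x)=\int e^{x\theta-\theta^2/2}f(\theta)\,d\theta .$$

The function $B$ is even and convex. Also $B(x)e^{-x^2/2}$ is a convolution of symmetric unimodal functions, so it is nonincreasing in $|x|$. Thus

$$1\le B(x')/B(x)\le e^{(x'^2-x^2)/2}\qquad(0\le x\le x').\tag{18}$$

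Under any normal law, the set of nonzero coordinates is almost surely constant. On the event in the hypothesis, some model $\tilde S$ therefore has posterior probability above $3/4$. It is not the full model, because the posterior is absolutely continuous there and the normal law is singular. Let $\xi=\max_{j\notin\tilde S}|y_j|$. Every $j\in\tilde S$ has $|y_j|>\xi$; otherwise, by (18), a swap would give a second model that is at least as probable.

Put $M=\lfloor s/(6\log s)\rfloor$ and $t=\sqrt{M/3}$. Draw $\theta_1^*,\dots,\theta_s^*$ independently and uniformly from $[0,t]$, and set the other coordinates to zero. Then $\beta^*\in\mathcal B_s$. For large $s$, each of $y_1,\dots,y_s$ has density at least $1/(3t)$ on $[0,t]$. Divide $[0,t]$ into $M$ equal cells. With probability at least $1-Me^{-s/(3M)}\ge1-1/s$, every cell contains some $y_j$.

Suppose that this happens and that $\xi\le t/2$. Then some member of $\tilde S$ has $|y_j|\in(\xi,\xi+2t/M]$. Swap it with the coordinate that attains $\xi$. By (18), the new model has at least $e^{-2t^2/M}>1/2$ times the posterior probability of $\tilde S$. This is impossible, so $\xi>t/2$, and $\tilde S$ excludes every $j$ with $|y_j|\le t/2$.

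With probability tending to one as $s\to\infty$, at least $s/20$ indices satisfy $\theta_j^*\in[t/8,t/4]$ and $|\epsilon_j|\le t/4$. All of them are excluded from $\tilde S$. Every $\theta$ supported on $\tilde S$ then has

$$\|\theta-\theta^*\|^2\ge st^2/1280\ge c\,s^2/\log s .$$

For $s\ge s_0$, the events used above hold together with probability at least $1/2$, averaged over $\theta^*$. The conclusion therefore holds for some fixed $\theta^*$. ∎

## REFERENCES

Berk, R., Brown, L., Buja, A., Zhang, K., and Zhao, L. (2013), "Valid post–selection inference," *The Annals of Statistics*, 41, 802–837.

Castillo, I., L'Huillier, A., Ray, K., and Travis, L. (2024), "A variational Bayes approach to inference for low–dimensional parameters in high–dimensional linear regression," arXiv:2406.12659.

Castillo, I., Schmidt–Hieber, J., and van der Vaart, A. (2015), "Bayesian linear regression with sparse priors," *The Annals of Statistics*, 43, 1986–2018.

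Chen, Q., Fang, Z., and Liu, R. (2025), "Debiased inference via posterior corrections for high–dimensional regression," arXiv:2512.09257.

Ghosal, S. (1997), "Normal approximation to the posterior distribution for generalized linear models with many covariates," *Mathematical Methods of Statistics*, 6, 332–348.

Goh, G., and Dey, D. K., "Bayesian modeling of sparse high–dimensional data using divergence measures," manuscript, University of Connecticut.

Kingman, J. F. C. (1975), "Random discrete distributions," *Journal of the Royal Statistical Society, Series B*, 37, 1–22.

Last, G., and Penrose, M. (2018), *Lectures on the Poisson Process*, Cambridge: Cambridge University Press.

Lee, J. D., Sun, D. L., Sun, Y., and Taylor, J. E. (2016), "Exact post–selection inference, with application to the lasso," *The Annals of Statistics*, 44, 907–927.

Leung, G., and Barron, A. R. (2006), "Information theory and mixing least–squares regressions," *IEEE Transactions on Information Theory*, 52, 3396–3410.

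Li, H., and Lu, X. (2026), "Bernstein–von Mises theorem for sparse generalized linear models," arXiv:2605.27137.

Maddison, C. J., Tarlow, D., and Minka, T. (2014), "A\* sampling," *Advances in Neural Information Processing Systems*, 27.

Martin, R., Mess, R., and Walker, S. G. (2017), "Empirical Bayes posterior concentration in sparse high–dimensional linear models," *Bernoulli*, 23, 1822–1847.

Martin, R., and Ning, B. (2020), "Empirical priors and coverage of posterior credible sets in a sparse normal mean model," *Sankhyā A*, 82, 477–498.

Newman, I. (1991), "Private vs. common random bits in communication complexity," *Information Processing Letters*, 39, 67–71.

Pitman, J., and Yor, M. (1997), "The two–parameter Poisson–Dirichlet distribution derived from a stable subordinator," *The Annals of Probability*, 25, 855–900.

Pötscher, B. M. (2009), "Confidence sets based on sparse estimators are necessarily large," *Sankhyā A*, 71, 1–18.

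Ruelle, D. (1987), "A mathematical reformulation of Derrida's REM and GREM," *Communications in Mathematical Physics*, 108, 225–239.

Song, Q., and Liang, F. (2023), "Nearly optimal Bayesian shrinkage for high–dimensional regression," *Science China Mathematics*, 66, 409–442.

Tian, X., and Taylor, J. (2018), "Selective inference with a randomized response," *The Annals of Statistics*, 46, 679–710.

van der Pas, S., Szabó, B., and van der Vaart, A. (2017), "Uncertainty quantification for the horseshoe," *Bayesian Analysis*, 12, 1221–1274.

Yang, D. (2019), "Posterior asymptotic normality for an individual coordinate in high–dimensional linear regression," *Electronic Journal of Statistics*, 13, 3082–3094.

Zrnic, T., and Jordan, M. I. (2023), "Post–selection inference via algorithmic stability," *The Annals of Statistics*, 51, 1666–1691.
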